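# STRONG CONSISTENCY AND THE OPTIMAL RATES OF NONEXPANSIVE SEQUENTIAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from an unknown density $f$ on $R^p$, and let $x$ be a given point. Isogai [8] estimated $f(x)$ by

$$f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac{a}{nh_n^p}K\Big(\frac{x-X_n}{h_n}\Big),\qquad \frac12<a\le1. \tag{F}$$

The case $a=1$ is due to Wolverton and Wagner [11] and Yamato [12]. Take $h_n=n^{-r/p}$ with $0<r<1$. For suitable kernels Isogai proved strong consistency. When $f$ is bounded, positive at $x$ and Lipschitz of order $\lambda$ at $x$, his results also give

$$E(f_n(x)-f(x))^2=O\big(n^{-(1-r)}+n^{-2r\lambda/p}\big). \tag{1.1}$$

Each $r$ thus yields the best rate $n^{-\lambda/(2\lambda+p)}$ (see Farrell [4]) for at most one $\lambda$.

Hall and Patil [6] and Mokkadem, Pelletier and Slaoui [10] optimized the weights within larger families of linear recursions. The nonlinear method of Lepski [9] attains the best rate for all $\lambda$ at once, up to logarithmic factors. Comte and Marie [3] select the bandwidth sequentially, by storing a whole family of estimates.

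In this paper we shall ask how far (1.1) can be improved by a nonlinear recursion which, like (F), stores a single number and does not magnify an error in it:

$$Y_n=T_n(Y_{n-1},X_n),\qquad |T_n(y,u)-T_n(y',u)|\le|y-y'|. \tag{N}$$

Here $Y_0$ is a constant and the Borel maps $T_n:R\times R^p\to R$ are otherwise arbitrary. We call (N) a *nonexpansive recursion*. It allows arbitrary gains in $[0,1]$, arbitrary kernels at each step, truncation, soft thresholding, and proximal steps for any convex loss.

We shall show that the answer depends on strong consistency. Suppose that (N) has the rate $n^{-\rho}$ for Lipschitz order $1$ and the rate $n^{-\beta}$ for order $\lambda$, where $0<\beta\le\rho\le1/(p+2)$. Our results are as follows.

| Requirement | Necessary condition | Attainment |
|---|---|---|
| rates in probability, with strong consistency | $2\rho+p\beta/\lambda\le1$ | by (F) |
| rates in mean square | $\rho+\beta+p\beta/\lambda\le1$ | if the inequality is strict and $\rho<1/(3p+9)$ |
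| rates in probability | $2\beta+p\beta/\lambda\le1$ | up to logarithmic factors |

The first line is the main result. It implies that every strongly consistent nonexpansive recursion is matched, in the exponent of its rate and for all $\lambda$ simultaneously, by one estimator (F). For linear estimators the inequality is the familiar balance of bias and variance. Here neither linearity, nor moments, nor any rate of almost sure convergence is assumed. The second line shows that (1.1) can be improved by a power of $n$ once strong consistency is given up. The condition in the third line is the classical one for unrestricted estimators.

Section 2 contains definitions and auxiliary results. In section 3 we shall prove the first line of the table, and in section 4 the other two.

## 2. Preliminaries and auxiliary results.

We take $x=0$ and write $\|\cdot\|$ for the maximum norm on $R^p$. Let $Q(s)$ be the closed cube with centre $0$ and side $s$, and let $Q=Q(1)$. The Lebesgue measure of a set $E$ is $|E|$. The letters $C$ and $c$ denote positive constants which may change from line to line.

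For $0<\lambda\le1$ let $\mathcal F_\lambda$ consist of the bounded densities with $f(0)>0$ and $|f(u)-f(0)|\le L\|u\|^\lambda$ for some $L=L(f)$ and all $u$. These classes decrease as $\lambda$ increases. An estimator *has the rate $n^{-\beta}$ on $\mathcal F_\lambda$ in probability* if $Y_n-f(0)=O_P(n^{-\beta})$ for each $f\in\mathcal F_\lambda$. It has this rate *in mean square* if $E(Y_n-f(0))^2=O(n^{-2\beta})$ for each such $f$. No uniformity in $f$ is required.

The following proposition is contained in Theorems 3.1 and 3.4 of [8].

PROPOSITION 2.1. *Let $K$ be bounded, with $\int K=1$, $\int(1+\|u\|)|K(u)|du<\infty$ and $\|u\|^pK(u)\to0$ as $\|u\|\to\infty$. Let $h_n=n^{-r/p}$, $0<r<1$. Then, for each $\lambda$ and each $f\in\mathcal F_\lambda$, the estimator (F) is strongly consistent and satisfies (1.1).*

The bound in [8] requires $r\lambda/p<a$. When this fails, apply it with the smaller order $p/(2r)$.

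We shall use Etemadi's inequality ([1], Theorem 22.5): partial sums $S_k$ of independent variables satisfy $P(\max_k|S_k|>3d)\le3\max_kP(|S_k|>d)$. We also need a standard consequence of the Berry–Esseen theorem.

LEMMA 2.2. *Let $S$ be a finite sum of independent variables bounded in absolute value by $b$. Let $\mu$ be its mean and $\sigma$ its standard deviation. If $P(S\le d)\ge0.9$, then $\mu+\sigma\le d+Cb$, where $C$ is an absolute constant.*

PROOF. If $\sigma\ge C'b$ with $C'$ large, the Berry–Esseen theorem gives $P(S\le\mu+\sigma)<0.9$, so that $\mu+\sigma<d$. If $\sigma<C'b$, Chebyshev's inequality gives $\mu\le d+2\sigma$, so that $\mu+\sigma\le d+3C'b$. This completes the proof.

Fix $\lambda$ and put $\eta=10^{-5}$. Let $[\varphi]$ be the Hölder seminorm of order $\lambda$ of a function $\varphi$ on $Q$. Let $\mathcal H\subset\mathcal F_\lambda$ be the set of densities on $Q$ with $[f]\le1/4$. It is compact in the uniform norm, and its members take values in $[3/4,5/4]$ on $Q$. Fix a Lipschitz function $\chi$ on $R^p$, vanishing outside $Q$, with $\int\chi=0$ and $\chi(0)=\sup|\chi|=1$.

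The next lemma supplies the uniformity that we have not assumed.

LEMMA 2.3. *Suppose that $n^\rho(Y_n-f(0))\to0$ in probability for each $f\in\mathcal F_1$, and $n^\beta(Y_n-f(0))\to0$ in probability for each $f\in\mathcal F_\lambda$. Then there exist a density $q_0$, Lipschitz on $Q$, and constants $0<w\le1/8$, $\epsilon>0$, $N$ with the following property. Put $q_t=q_0+t\chi$. If $|t|\le2w$, $\int_Q\varphi=0$, $[\varphi]\le\epsilon$ and $k\ge N$, then $q_t+\varphi\in\mathcal H$ and*

$$P_{q_t}\big(|Y_k-q_t(0)|>k^{-\rho}\big)\le\eta, \tag{2.3.1}$$

$$P_{q_t+\varphi}\big(|Y_k-q_t(0)-\varphi(0)|>k^{-\beta}\big)\le\eta. \tag{2.3.2}$$

PROOF. For fixed $k$ and $d$, the map $f\mapsto P_f(|Y_k-f(0)|>d)$ is lower semicontinuous on $\mathcal H$. Hence the sets

$$\{f\in\mathcal H:\ P_f(|Y_k-f(0)|>k^{-\beta})\le\eta\ \text{ for all }k\ge N\},\qquad N\ge1,$$

are closed. They cover $\mathcal H$, so by Baire's theorem one of them contains a nonempty relatively open set $O$.

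Lipschitz densities with $[f]<1/4$ are dense in $\mathcal H$. To see this, extend a member of $\mathcal H$ by coordinatewise projection onto $Q$, mollify, correct the integral by adding a constant, and shrink towards $1$. Take such a density $q\in O$. Since $\sup|\varphi|\le[\varphi]$ when $\int_Q\varphi=0$, there is $\epsilon>0$ such that $q+\varphi\in O$ for all such $\varphi$ with $[\varphi]\le2\epsilon$.

Now apply Baire's theorem in the same way, with $\rho$ in place of $\beta$, to the segment $\{q+t\chi:|t|[\chi]\le\epsilon\}$. We obtain a subsegment on which (2.3.1) holds from some index on. Taking its midpoint as $q_0$ completes the proof.

For $0<\alpha<\beta$ we define

$$\Delta_n=n^{-\alpha},\qquad \omega_n=(\Delta_n\log n)^{1/\lambda},\qquad \psi_n(u)=\Delta_n\chi(u/\omega_n).$$

Then $\int\psi_n=0$, $\psi_n(0)=\sup|\psi_n|=\Delta_n$, $[\psi_n]\to0$, and

$$\|\psi_n\|_1\le\Delta_n\omega_n^p,\qquad \|\psi_n\|_2\le\Delta_n\omega_n^{p/2}.$$

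REMARK. If $2\alpha+p\alpha/\lambda>1$, then $n\|\psi_n\|_2^2\to0$. The laws of $n$ observations under $q_0$ and $q_0+\psi_n$ then merge in total variation, contrary to (2.3.2). This gives the classical condition $2\beta+p\beta/\lambda\le1$ for every estimator.

## 3. Strong consistency and optimal rates.

In this section we shall prove the main result. In Lemmas 3.1–3.3, $\{Y_n\}$ is a nonexpansive recursion which is strongly consistent on $\mathcal F_1$ and satisfies the assumptions of Lemma 2.3. We subtract $q_0(0)$ from all states, so that the value to be estimated under $q_t$ is $t$.

We first remove large jumps. Under $q_t$,

$$|T_k(t,X_k)-t|\le|Y_{k-1}-t|+|Y_k-t|\longrightarrow0\quad\text{a.s.}$$

The variables on the left are independent. Apply the second Borel–Cantelli lemma at $t=\pm w$, followed by a diagonal argument. This gives numbers $e_k\downarrow0$ and sets $E_k\subset Q$ with $\sum|E_k|<\infty$ such that $|T_k(\pm w,u)\mp w|\le e_k$ on $Q\setminus E_k$. For $u\in Q$ put

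$$g_k(y,u)=(T_k(y,u)-y)\,1\{u\notin E_k\}.$$

The map $y\mapsto y+g_k(y,u)$ is nonexpansive. Hence $g_k$ is nonincreasing in $y$, and $|g_k(y,u)|\le e_k$ for $|y|\le w$.

For an interval of integers $I=(m,n]$ and $s\le t$ define

$$b_I(t,\varphi)=\sum_{k\in I}\int_Q g_k(t,u)\varphi(u)\,du,\qquad L_I(s,t)=b_I(s,1)-b_I(t,1),\qquad L_I=L_I(-w,w).$$

The quantity $L_I(s,t)$ is nonnegative and additive both in $I$ and in $[s,t]$. It measures the contraction of $[s,t]$ during $I$, and corresponds to $(t-s)\sum_{k\in I}a/k$ in (F). The first lemma bounds the contraction by the sensitivity to a smooth change of the density.

LEMMA 3.1. *As $m\to\infty$, uniformly in $n>m$ and $|t|\le w$,*

$$L_I\le|b_I(t,\chi)|+o(1).$$

PROOF. Under $q_{2w}$ we have almost surely $Y_{k-1}>w$ and $X_k\notin E_k$ for all large $k$. For those $k$, $Y_k-Y_{k-1}\le g_k(w,X_k)$. Since $Y_k$ converges almost surely, for each $d>0$ and all large $m$ we get

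$$P_{q_{2w}}\Big(\sum_{k\in I}g_k(w,X_k)\ge-d\Big)\ge0.9\qquad\text{for all }n>m.$$

Lemma 2.2 and $e_m\to0$ yield $b_I(w,q_{2w})\ge-o(1)$. In the same way $b_I(-w,q_{-2w})\le o(1)$.

By the monotonicity of $g_k$ we have $|b_I(s,\chi)-b_I(t,\chi)|\le L_I(s,t)$ for $s\le t$. Therefore

$$\begin{aligned}
\tfrac34L_I&\le b_I(-w,q_0)-b_I(w,q_0)\\
&=b_I(-w,q_{-2w})-b_I(w,q_{2w})+2w\{b_I(-w,\chi)+b_I(w,\chi)\}\\
&\le o(1)+2w\{2|b_I(t,\chi)|+L_I\}.
\end{aligned}$$

Since $w\le1/8$, the lemma follows.

We call $t$ *regular for $I$* if $|t|\le w/4$ and

$$L_I(t-v,t+v)\le\eta v\qquad\text{for all }0<v\le w/2.$$

Apply the Hardy–Littlewood weak type inequality to the measure on $[-w,w]$ defined by $L_I(\cdot,\cdot)$. It shows that the points of $[-w/4,w/4]$ which are not regular have measure at most $6L_I/\eta$. Thus a regular point exists whenever $L_I\le\eta w/20$. It is then regular for every subinterval of $I$.

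Given $I$ and $t$, put

$$Z_m=Y_m,\qquad Z_k=Z_{k-1}+g_k(Z_{k-1},X_k),\qquad S_{j,k}=\sum_{j<i\le k}g_i(t,X_i).$$

We take $m$ so large that $e_m\le w/8$ and $\sum_{k>m}|E_k|\le\eta/2$. Under any $f\in\mathcal H$ we then have $Z_k=Y_k$ for all $k\ge m$, with probability at least $1-\eta$.

The next lemma turns accuracy at each single time into a bound on a sum of independent variables.

LEMMA 3.2. *Let $t$ be regular for $I$, $f\in\mathcal H$ and $0<d\le w/800$. Suppose that $P_f(|Y_k-t|>d)\le\eta$ for $m\le k\le n$. Then*

$$P_f\Big(\max_{k\in I}|S_{m,k}|\le12d,\ \max_{m\le k\le n}|Z_k-t|\le14d\Big)\ge0.98.$$

PROOF. We have $P(|Z_k-t|>d)\le2\eta$ for $m\le k\le n$. For $0<v\le w/2$ put

$$\nu_j(v)=\sum_{j<i\le n}\{g_i(t-v,X_i)-g_i(t+v,X_i)\}\ge0.$$

Regularity gives $E\nu_j(v)\le2\eta v$. Monotonicity gives

$$|Z_k-Z_j-S_{j,k}|\le\nu_j(v)\quad\text{if }|Z_i-t|\le v\text{ for }j\le i<k. \tag{3.2.1}$$

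We shall show that

$$P(|S_{m,k}|>4d)\le0.005\qquad\text{for all }k\in I. \tag{3.2.2}$$

Suppose that $l$ is the first index at which this fails. Since $|g_l(t,X_l)|\le|Z_{l-1}-t|+|Z_l-t|$, we have $P(|S_{m,k}|>6d)\le0.01$ for all $k\le l$. Hence $P(|S_{j,k}|>12d)\le0.02$ for $m\le j\le k\le l$, and Etemadi's inequality gives

$$P\Big(\max_{j\le k\le l}|S_{j,k}|>36d\Big)\le0.06. \tag{3.2.3}$$

Let $\tau$ be the first $k\ge m$ with $|Z_k-t|>100d$. Suppose that $\tau=j\in(m,l]$, and put $v=|Z_j-t|$. Then $100d<v\le100d+e_m\le w/4$. By (3.2.3) and Markov's inequality, the event

$$\max_{j\le k\le l}|S_{j,k}|\le36d,\qquad \nu_j(2v)\le v/2$$

has conditional probability at least $0.94-8\eta>1/2$ given $X_1,\dots,X_j$. On this event, induction by means of (3.2.1) gives

$$|Z_k-Z_j|\le36d+v/2<v-d\qquad(j\le k\le l),$$

so that $|Z_l-t|>d$. It follows that $P(m<\tau\le l)\le4\eta$.

Also $P(\nu_m(100d)>d)\le200\eta$. Outside an event of probability $208\eta<0.005$ we therefore have

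$$\tau>l,\qquad |Z_m-t|\le d,\qquad |Z_l-t|\le d,\qquad \nu_m(100d)\le d.$$

These imply $|S_{m,l}|\le3d$ by (3.2.1), contrary to the choice of $l$. Thus (3.2.2) holds.

By Etemadi's inequality, the conditions $\max_k|S_{m,k}|\le12d$, $|Z_m-t|\le d$ and $\nu_m(100d)\le d$ hold together with probability at least $0.985-202\eta>0.98$. They imply $|Z_k-t|\le14d$ by induction from (3.2.1). This completes the proof.

LEMMA 3.3. *Let $t$ be regular for $I=(m,n]$, with $m$ sufficiently large. Put*

$$G_k(u)=g_k(t,u)\,1\{|g_k(t,u)|\le24m^{-\rho}\},\qquad c_k=\int G_kq_t .$$

*Then, with an absolute constant $C$ and for every $\varphi\in L^2(Q)$,*

$$\sum_{k\in I}|\{u\in Q:G_k(u)\ne g_k(t,u)\}|\le0.03, \tag{3.3.1}$$

$$\Big|\sum_{k\in I}c_k\Big|\le Cm^{-\rho},\qquad \sum_{k\in I}\int_Q|G_k-c_k||\varphi|\le Cm^{-\rho}n^{1/2}\|\varphi\|_2. \tag{3.3.2}$$

PROOF. By (2.3.1), Lemma 3.2 applies with $f=q_t$ and $d=m^{-\rho}$. With probability at least $0.98$, no term is truncated and $|\sum G_k(X_k)|\le12d$. By independence the probabilities of truncation have sum at most $-\log0.98$. Since $q_t\ge3/4$, this gives (3.3.1).

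Lemma 2.2, applied to $\pm\sum G_k(X_k)$, gives $|\sum c_k|\le Cd$ and $\sum\int_Q(G_k-c_k)^2\le Cd^2$. The Cauchy–Schwarz inequality, in $u$ and then in $k$, completes the proof.

We can now prove the lower bound.

THEOREM 3.4. *Let $0<\lambda\le1$ and $0<\beta\le\rho$. Suppose that a nonexpansive recursion is strongly consistent for each $f\in\mathcal F_1$ and has, in probability, the rate $n^{-\rho}$ on $\mathcal F_1$ and the rate $n^{-\beta}$ on $\mathcal F_\lambda$. Then*

$$2\rho+\frac{p\beta}{\lambda}\le1. \tag{3.4.1}$$

PROOF. Suppose that (3.4.1) fails. We may decrease $\rho$ and $\beta$ so that it still fails, $\beta\le\rho<1/2$, and Lemma 2.3 applies. Choose $0<\alpha<\beta$ and $\gamma>0$ with $2\rho+p\alpha/\lambda>1+\gamma$. Then

$$n^{(1+\gamma)/2-\rho}\|\psi_n\|_2=o(\Delta_n). \tag{3.4.2}$$

*Step (i). The contraction vanishes.* We shall show that

$$L_{(m,\,m^{1+\gamma}]}\longrightarrow0\qquad\text{as }m\to\infty. \tag{3.4.3}$$

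Suppose not. A single step contributes at most $2e_m$ to the left side. Hence there are $c>0$ and, for arbitrarily large $m$, intervals $I=(m,n]$ with $n\le m^{1+\gamma}$ and $c\le L_I\le\eta w/20$. Let $t$ be regular for $I$, take $G_k$ from Lemma 3.3, and consider the density

$$f=q_t+\Delta_m\chi-\psi_m .$$

It has the same value at $0$ as $q_t$, and $[f-q_t]\to0$. By (2.3.2), Lemma 3.2 applies to $f$ with $d=m^{-\beta}$. Together with (3.3.1) it gives

$$P_f\Big(\Big|\sum_{k\in I}G_k(X_k)\Big|\le12m^{-\beta}\Big)\ge0.98-\tfrac54(0.03)>0.9.$$

Thus $|\sum\int G_kf|\le Cm^{-\beta}$ by Lemma 2.2. Using $\int\psi_m=0$, (3.3.2) and (3.4.2), we obtain

$$\Delta_m\Big|\sum_{k\in I}\int G_k\chi\Big|\le Cm^{-\beta}+Cm^{-\rho}+Cm^{-\rho}n^{1/2}\|\psi_m\|_2=o(\Delta_m).$$

By (3.3.1), the sum $\sum\int G_k\chi$ differs from $b_I(t,\chi)$ by at most $e_m$. Hence $b_I(t,\chi)\to0$, and Lemma 3.1 contradicts $L_I\ge c$. This proves (3.4.3).

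*Step (ii). The recursion fails to respond to $\psi_n$.* Let $n$ be large, $m=\lceil n^\alpha\rceil$ and $I=(m,n]$. Divide $I$ into intervals $I_i=(m_i,m_{i+1}]$ with $m_{i+1}\le m_i^{1+\gamma}$, their number being bounded independently of $n$. By (3.4.3), $L_I\to0$. Choose $t$ regular for $I$, and define $G_k$ and $c_k$ on each $I_i$ by Lemma 3.3. Put

$$D_k(u)=|g_k(t,u)-c_k|+g_k(-w,u)-g_k(w,u).$$

Then $|g_k(y,u)-c_k|\le D_k(u)$ for $|y|\le w$. From (3.3.1), (3.3.2) and (3.4.2),

$$\sum_{k\in I}\int D_k|\psi_n|\le Cn^{(1+\gamma)/2-\rho}\|\psi_n\|_2+Ce_m\Delta_n+L_I\Delta_n=o(\Delta_n). \tag{3.4.4}$$

Take independent pairs $(X_k,X_k')$, each a maximal coupling of $q_t$ and $q_t+\psi_n$. Let $Z_k$ and $Z_k'$ be the corresponding processes. Since $m\|\psi_n\|_1\to0$, we have $Z_m=Z_m'$ with probability tending to one. By Lemma 3.2, $|Z_k|\le w$ for $m\le k\le n$ with probability at least $0.98$.

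On these two events we add up the effects of the unequal observations, as in the stability argument of Hardt, Recht and Singer [7]. Nonexpansiveness gives

$$\begin{aligned}
|Z_n'-Z_n|&\le\sum_{k\in I}|g_k(Z_{k-1},X_k')-g_k(Z_{k-1},X_k)|\\
&\le\sum_{k\in I}1\{X_k\ne X_k'\}\{D_k(X_k)+D_k(X_k')\}.
\end{aligned}$$

The expectation of the last sum is the left side of (3.4.4). Hence $|Z_n'-Z_n|\le\Delta_n/2$ with probability at least $0.9$ for large $n$.

On the other hand, (2.3.1) and (2.3.2) show that, with probability at least $1-4\eta$,

$$Z_n'-Z_n\ge\Delta_n-n^{-\beta}-n^{-\rho}>\Delta_n/2 .$$

This contradiction completes the proof.

COROLLARY 3.5. *Let a nonexpansive recursion be strongly consistent on $\mathcal F_1$. Let $\rho(\lambda)$ be the supremum of the $\beta\ge0$ for which it has the rate $n^{-\beta}$ on $\mathcal F_\lambda$ in probability. Then there is a single $r\in(0,1)$ such that the estimator (F) of Proposition 2.1 has the rate $n^{-\rho(\lambda)}$ on $\mathcal F_\lambda$ in mean square, for every $0<\lambda\le1$.*

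PROOF. The classes are nested, so $\rho(\lambda)\le\rho(1)$. If $\rho(1)=0$, any $r$ will do. Otherwise Theorem 3.4 with $\lambda=1$ gives $\rho(1)\le1/(p+2)$, and we put $r=1-2\rho(1)$. Theorem 3.4 then gives $\rho(\lambda)\le\min\{(1-r)/2,\ r\lambda/p\}$. The assertion follows from (1.1).

EXAMPLE. Let $p=1$. A strongly consistent nonexpansive recursion with the best rate $n^{-1/3}$ on $\mathcal F_1$ has exponent at most $1/6$ on $\mathcal F_{1/2}$, where the best exponent is $1/4$. The pair $(1/3,1/6)$ is attained by (F) with $h_n=n^{-1/3}$.

## 4. Optimal rates without strong consistency.

In this section we shall construct nonexpansive recursions which violate (3.4.1). Their purpose is to show what strong consistency excludes; they are not proposed for practical use.

Time is divided into cycles. In a few randomly chosen cycles, called *active*, the state is sent far down the negative half-line, where it serves as a counter. Counting is done by the nonexpansive maps

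$$U_s(y)=\max\{y,\min(y+s,0)\},\qquad s\ge0,$$

which fix every $y\ge0$ and add $s$ to every $y\le-s$.

### 4.1. Rates in probability.

THEOREM 4.1. *There is a nonexpansive recursion such that, for every $0<\lambda\le1$ and every $f\in\mathcal F_\lambda$,*

$$Y_n-f(0)=O_P\big(n^{-\lambda/(2\lambda+p)}\log^3n\big).$$

PROOF. We first describe an estimate $V$ based on $\ell$ observations. It is a variant of the rules of Lepski [9] and of Goldenshluger and Nemirovski [5]. Let $J$ be the largest integer with $2^{Jp}\le\ell$. For $0\le j\le J$ let $N_j$ be the number of observations in $Q(2^{-j})$. Let $\Gamma_j$ be the interval with centre $2^{jp}N_j/\ell$ and radius $s_j=(2^{jp}/\ell)^{1/2}\log^2\ell$. Starting from $0$, project successively onto $\Gamma_0,\dots,\Gamma_J$ and finally onto an interval $[0,B]$. The result is $V$.

By Bernstein's inequality, with probability tending to one every centre is within $s_j/2$ of its expectation. Its bias is at most $L2^{-j\lambda}$. Let $j_*$ be the first index with $L2^{-j\lambda}\le s_j/2$; it exists for large $\ell$. Then $f(0)\in\Gamma_j$ for all $j\ge j_*$. Projection onto an interval containing $f(0)$ does not increase the error. So, if $B\ge f(0)$, with probability tending to one

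$$|V-f(0)|\le2s_{j_*}\le C\ell^{-\lambda/(2\lambda+p)}\log^2\ell. \tag{4.1.1}$$

Put $Y_0=0$. In cycle $i$ take $\ell=\ell_i=\lceil\exp\sqrt i\,\rceil$ and $B=i$, and make the following $\ell+2$ steps.

(a) If the observation lies in $Q(i^{-1/(4p)})$, the cycle is active, and we apply the constant map $y\mapsto-B(\ell+1)^{J+1}$. Otherwise we apply the identity.

(b) For each of the next $\ell$ observations $u$ we apply $U_s$, with $s=B\sum_{j=0}^J(\ell+1)^j1\{u\in Q(2^{-j})\}$.

(c) In an active cycle the state is now a negative multiple of $B$ which determines $N_0,\dots,N_J$. The last map sends each such point to the corresponding $V$, sends the other negative multiples of $B$ to $0$, fixes $[0,\infty)$, and is linear in between. It is nonexpansive because $0\le V\le B$.

Let $n$ belong to cycle $i$, so that $\ell_i$ is of exact order $n/\log n$. Cycles are active independently, with probabilities asymptotic to $f(0)i^{-1/4}$. With probability tending to one, cycle $i$ is inactive and one of the preceding $\lfloor\sqrt i\rfloor$ cycles is active. Then $Y_n$ is the estimate $V$ of the last active cycle, whose length is of exact order $\ell_i$. The observations used in (a) are independent of those used in (b), so (4.1.1) completes the proof.

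### 4.2. Rates in mean square.

In mean square the excursions just used are too costly, and an intermediate condition appears. The change of measure in the next proof is that of Brown and Low [2], applied to each block of observations separately.

PROPOSITION 4.2. *Let $0<\lambda\le1$ and $0<\beta\le\rho$. If a nonexpansive recursion has, in mean square, the rate $n^{-\rho}$ on $\mathcal F_1$ and the rate $n^{-\beta}$ on $\mathcal F_\lambda$, then $\rho+\beta+p\beta/\lambda\le1$.*

PROOF. Suppose not. After decreasing the exponents we may assume that $\beta\le\rho<1$, that Lemma 2.3 applies, and that $\rho+\alpha+p\alpha/\lambda>1$ for some $0<\alpha<\beta$.

Put $\theta=q_0(0)$. Divide $(0,n]$ into blocks numbered $0,1,\dots$, of length $\ell=\lfloor\Delta_n^{-2}\omega_n^{-p}\rfloor$, the last possibly shorter. Let $W_0=|Y_{\min(\ell,n)}-\theta|$. For $i\ge1$ let $W_i$ be the final distance from $\theta$ when the recursion is started at $\theta$ and run through block $i$. By (N),

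$$|Y_n-\theta|\le\sum_iW_i,\qquad W_i\le|Y_{i\ell}-\theta|+|Y_{\min(i\ell+\ell,\,n)}-\theta|\quad(i\ge1).$$

Thus $E_{q_0}W_i^2\le C(i\ell)^{-2\rho}$ for $i\ge1$.

Each $W_i$ depends on one block only. On a block, the likelihood ratio of $q_0+\psi_n$ to $q_0$ has second moment at most $(1+2\|\psi_n\|_2^2)^\ell\le e^2$. The Cauchy–Schwarz inequality therefore gives

$$E_{q_0+\psi_n}|Y_n-\theta|\le C(n^{-\rho}+n^{1-\rho}/\ell)=o(\Delta_n).$$

This contradicts (2.3.2), and the proof is complete.

THEOREM 4.3. *Let $0<\lambda\le1$, $0<\beta\le\rho<1/(3p+9)$ and $\rho+\beta+p\beta/\lambda<1$. Then some nonexpansive recursion has, in mean square, the rate $n^{-\rho}$ on $\mathcal F_1$ and the rate $n^{-\beta}$ on $\mathcal F_\lambda$.*

PROOF. Both exponents may be increased slightly, so it suffices to obtain the rates up to powers of $\log n$.

*Construction.* Put $Y_0=0$. Cycle $i$ begins at time $n_i$, where $n_1=1$ and $n_{i+1}=n_i+2\ell_i+2$. Its parameters are

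$$\ell_i=\lceil n_i^{(p+2)\rho}\rceil,\qquad \varepsilon_i=n_i^{-\rho},\qquad h_i^p=n_i^{\rho+\beta-1},\qquad \pi_i=\ell_in_i^{\rho-\beta-1},$$

$$B_i=1+\log i,\qquad M_i=2B_i(\ell_i+1).$$

Our assumptions give $h_i^\lambda=o(n_i^{-\beta})$ and $\pi_i\to0$. With $u$ denoting the current observation, the cycle consists of the following steps.

(a) Make $\ell_i$ averaging steps $y\mapsto(1-1/j)y+j^{-1}h_i^{-p}1\{u\in Q(h_i)\}$. Here $j$ counts all averaging steps so far, including the present one.

(b) Apply $y\mapsto\min(y,B_i)-M_iA_i$, where $A_i=1\{u\in Q(\pi_i^{1/p})\}$. The cycle is active if $A_i=1$.

(c) Make $\ell_i$ counting steps $U_s$, with $s=2B_i1\{u\in Q(\varepsilon_i)\}$.

(d) Fix $[0,\infty)$. For $0\le z\le B_i$ and $N=0,\dots,\ell_i$, send $z-M_i+2B_iN$ to the median of $z-\varepsilon_i$, $z+\varepsilon_i$ and $V_i=\min\{B_i,N/(\ell_i\varepsilon_i^p)\}$. Interpolate linearly in the gaps, and take the map constant to the left of $-M_i$.

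In (d) the gaps have length $B_i$ and the values at their ends lie in $[0,B_i]$. Hence all the maps are nonexpansive.

Let $z_n=Y_n$, except during an excursion, when $z_n$ is the stored coordinate $z$. If $n$ belongs to cycle $i$, then

$$E(Y_n-z_n)^2\le CM_i^2\pi_i\le Cn^{(3p+7)\rho-1}\log^2n=O(n^{-2\rho}).$$

It remains to bound $R_n=j(z_n-\theta)$, where $\theta=f(0)$ and $j$ is the number of averaging steps up to time $n$. This number is of exact order $n$, and $n_i/4\le j\le2n_i$ at step (d).

We start from a fixed cycle after which $B_i\ge\theta$ and $EA_i\ge\theta\pi_i/2$. The value of $R$ at that time is bounded by a constant. From then on $R$ changes in three ways:

- A step (a) adds $\xi=h_i^{-p}1\{u\in Q(h_i)\}-\theta$.
- Step (b) either leaves $R$ unchanged or lowers it to a nonnegative value.
- Step (d) changes $R$ by at most $2n_i^{1-\rho}A_i$.

*Case (i). $f\in\mathcal F_\lambda$.* Considering the last time at which (b) lowered $R$, we see that

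$$|R_n|\le C+2\max_{k\le n}\Big|\sum_{l\le k}\xi_l\Big|+4\sum_{n_i\le n}n_i^{1-\rho}A_i,$$

where the first sum runs over the averaging steps from the fixed cycle on. The means of the $\xi_l$ have absolute sum $O(n^{1-\beta})$, and their variances have sum $O(n^{2-\rho-\beta})$. The last sum likewise has mean $O(n^{1-\beta})$ and variance $O(n^{2-\rho-\beta})$. Since $\beta\le\rho$, Doob's inequality gives $ER_n^2=O(n^{2-2\beta})$, as required.

*Case (ii). $f\in\mathcal F_1$.* Define $V_i$ from the count in (c), whether or not the cycle is active. Since $\ell_i\varepsilon_i^p\ge\varepsilon_i^{-2}$, Bernstein's inequality shows that $|V_i-\theta|\le\varepsilon_i\log^2n$ in all cycles under consideration up to time $n$, outside an event of probability $O(\exp(-c\log^2n))$. Put $H=4n^{1-\rho}\log^2n$. Outside that event, whenever $|R|>H$, step (d) moves $R$ towards zero by at least $n_i^{1-\rho}A_i/4$.

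Define independent variables $\zeta_l$ to be $\xi_l$ at steps (a), $-n_i^{1-\rho}A_i/4$ at steps (d), and $0$ otherwise. No single step increases $R$ by more than $Cn^{1-\rho}$. Considering the last time at which $R\le H$, we obtain

$$R_n\le H+Cn^{1-\rho}+\max_{k\le n}\sum_{k<l\le n}\zeta_l. \tag{4.3.1}$$

Let $s=\kappa n^{\rho-1}$ with $0<\kappa\le1$. The variables $s\zeta_l$ are bounded. In cycle $i$ we have $E\xi=O(h_i)$ and $E\xi^2=O(h_i^{-p})$. Hence, with constants independent of $\kappa$,

$$\log Ee^{\pm s\xi}\le Cs(h_i+\kappa n_i^{-\beta}),\qquad \log E\exp(-sn_i^{1-\rho}A_i/4)\le-cs\ell_in_i^{-\beta}.$$

Take $\kappa$ small and the fixed starting cycle late enough. Since $h_i=o(n_i^{-\beta})$, each complete cycle then contributes a factor at most $1$ to $E\exp(s\sum\zeta_l)$. The incomplete cycles at the two ends contribute a bounded factor, because $s\ell_i$ is bounded.

By Markov's inequality and a union bound, the maximum in (4.3.1) exceeds $H$ with probability at most $Cn\exp(-c\log^2n)$. The same argument bounds $-R_n$, since step (b) never lowers $R$ to a negative value. Finally $|R_n|\le Cn^2$ always. Thus $ER_n^2=O(n^{2-2\rho}\log^4n)$, which completes the proof.

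EXAMPLE. Let $p=1$, $\rho=1/13$ and $\lambda=1/20$. Among nonexpansive recursions, the supremum of the attainable $\beta$ is $11/260$ under strong consistency, $4/91$ for rates in mean square, and $1/22$ for rates in probability. These numbers are strictly increasing, so the three conditions of section 1 are different.

REMARK. We have not determined the exact region of mean square rates for $\rho\ge1/(3p+9)$ when strong consistency is not required. Theorem 3.4 and Corollary 3.5 have no such restriction.
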